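# Counting Apples and Oranges

Claude

*Autonomous unpublished manuscript*

### A Short Proof that the Distance between Exact Tile Sets is Jaccard Dissimilarity

**Abstract.** Tatti and Vreeken compare data mining results on binary data by turning them into sets of tiles, fitting maximum entropy models, and taking a ratio of Kullback-Leibler divergences. Their headline theorem says that for exact tiles this ratio is the Jaccard dissimilarity of the covered entries. The known proof passes through Csiszár's characterisation of maximum entropy distributions and a factorisation of the model into Bernoulli variables.

In this paper we prove the full theorem by counting. An exact tile only rules datasets out, so every model involved is uniform, and every divergence is the logarithm of a ratio of two powers of two. The only analytic fact we need is $\log x\le x-1$.

Separately, we give short arguments for the factorisation and the triangle inequality, and extend the formula to tile sets that are exact only where they overlap.

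## 1 Introduction

An analyst who holds the output of two mining algorithms would like to know whether reading both is worth the effort. For binary data, Tatti and Vreeken (2012) answer this with a distance. They express each result as a set of tiles, that is, submatrices with known densities, and compare the probabilistic models that these sets induce.

These models range over all $2^{nm}$ binary matrices of a given size, so it is not evident what a given value of the distance means. The theorem announced in their abstract, and the one we call their main theorem, explains this in the basic case. If every tile is all ones or all zeros, the distance is the Jaccard dissimilarity of the covered entries, after discarding entries covered by the background knowledge. Their triangle inequality and their NP-hardness result are both derived from it.

The statement is combinatorial, but its proof is not. It first solves the maximum entropy problem for arbitrary densities, using a theorem of Csiszár (1975). It then shows that the solution factorises over the entries, identifies the factors for exact tiles, and sums the divergence entry by entry.

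We avoid all four steps. A density of $0$ or $1$ is extreme, so it can hold on average only if it holds with certainty. Exact tiles therefore restrict the support of the model and nothing else, and what remains is to count the datasets in that support.

The paper is organised as follows. Section 2 fixes notation. We identify the model for exact tiles in Section 3, and obtain the main theorem in Section 4. Section 5, on which the main theorem does not depend, treats noisy tiles. Sections 6–8 contain related work, discussion and conclusions. All proofs are in Appendix A, and Appendix A.1 alone is the complete proof of the main theorem. We write TV for Tatti and Vreeken (2012), using the numbering of the arXiv version.

## 2 Preliminaries

We begin with the definitions, all of which follow TV.

A *dataset* $D$ is an $n$-by-$m$ binary matrix, and $D(e)$ is its value at the entry $e=(i,j)$. The *support* of a distribution $p$ over datasets is the set of $D$ with $p(D)>0$. Entropy and Kullback-Leibler divergence are

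$$
H(p)=-\sum_D p(D)\log p(D),\qquad \mathit{KL}(p\,\|\,q)=\sum_D p(D)\log\frac{p(D)}{q(D)},
$$

where logarithms are natural and both sums run over the support of $p$.

A *tile* $T$ consists of a non-empty set of entries $s(T)$, of the form rows $\times$ columns, and a target frequency $\alpha_T\in[0,1]$. It is *exact* if $\alpha_T\in\{0,1\}$, and *noisy* otherwise. For a tile set $\mathcal A$ we write $s(\mathcal A)=\bigcup_{T\in\mathcal A}s(T)$. The *frequency* of $T$ in a dataset, and under a distribution, is

$$
\mathit{fr}(T;D)=\frac1{|s(T)|}\sum_{e\in s(T)}D(e),\qquad \mathit{fr}(T;p)=\sum_D p(D)\,\mathit{fr}(T;D).
$$

A distribution $p$ *satisfies* $\mathcal A$ if $\mathit{fr}(T;p)=\alpha_T$ for all $T\in\mathcal A$. If such a $p$ exists, $\mathcal A$ is *consistent*, and so is each of its subsets. The *model* $p^*_{\mathcal A}$ is then the satisfying distribution of maximum entropy. It exists and is unique by compactness and strict concavity, and for exact tiles our proof shows this directly. We abbreviate $\mathit{KL}(p^*_{\mathcal A}\,\|\,p^*_{\mathcal A'})$ to $\mathit{KL}(\mathcal A\,\|\,\mathcal A')$.

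Finally, let $\mathcal T$, $\mathcal U$ and $\mathcal B$ be tile sets. As in TV, we always assume that $\mathcal M=\mathcal T\cup\mathcal U\cup\mathcal B$ is consistent. The *distance* between $\mathcal T$ and $\mathcal U$, given background knowledge $\mathcal B$, is

$$
d(\mathcal T,\mathcal U;\mathcal B)=\frac{\mathit{KL}(\mathcal M\,\|\,\mathcal U\cup\mathcal B)+\mathit{KL}(\mathcal M\,\|\,\mathcal T\cup\mathcal B)}{\mathit{KL}(\mathcal M\,\|\,\mathcal B)},
$$

with the convention that $d=1$ when the denominator is $0$.

## 3 Building Models from Exact Tiles

To evaluate the distance we need to know the models. Let $\mathcal A$ be a set of exact tiles. We call $D$ a *completion* of $\mathcal A$ if $D(e)=\alpha_T$ for all $T\in\mathcal A$ and $e\in s(T)$. We write $C(\mathcal A)$ for the set of completions.

**Lemma 1.** *Let $\mathcal A$ be a consistent set of exact tiles. Then $p^*_{\mathcal A}$ is the uniform distribution on $C(\mathcal A)$, and $|C(\mathcal A)|=2^{nm-|s(\mathcal A)|}$.*

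*Proof.* In Appendix A.1. ∎

Put differently, each newly covered entry halves the number of possible datasets, and the model prefers none of those that remain.

*Example 1.* Consider the dataset

$$
\begin{pmatrix}1&1&0\\1&1&1\\0&1&1\end{pmatrix}
$$

and the tiles $T_1=\{1,2\}\times\{1,2\}$, $T_2=\{2,3\}\times\{2,3\}$ and $T_3=\{1,2,3\}\times\{2\}$, each of frequency $1$. The empty tile set has $512$ completions. The sets $\{T_1\}$ and $\{T_2\}$ have $32$ each. The set $\{T_1,T_2\}$ leaves only two corners free, and has $4$.

## 4 Comparing Sets of Exact Tiles

With the models in hand, we turn to the distance. Each of its three divergences compares uniform distributions on nested sets, and so is the logarithm of the ratio of their sizes. This gives the main theorem.

**Theorem 1 (TV, Theorem 5).** *Let $\mathcal T$, $\mathcal U$ and $\mathcal B$ consist of exact tiles. Put $X=s(\mathcal T)\setminus s(\mathcal B)$ and $Y=s(\mathcal U)\setminus s(\mathcal B)$. If $X\cup Y\neq\emptyset$, then*

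$$
d(\mathcal T,\mathcal U;\mathcal B)=1-\frac{|X\cap Y|}{|X\cup Y|}.
$$

*If $X\cup Y=\emptyset$, then $d(\mathcal T,\mathcal U;\mathcal B)=1$.*

*Proof.* In Appendix A.1. ∎

The tiles may overlap, tiles of zeros may be mixed with tiles of ones, and any of the three sets may be empty.

*Example 2.* The counts of Example 1 give

$$
d(\{T_1\},\{T_2\};\emptyset)=\frac{\log(32/4)+\log(32/4)}{\log(512/4)}=\frac67 .
$$

Indeed, the two tiles share one of the seven entries they cover. The background knowledge $\{T_3\}$ reveals that shared entry, and raises the distance to $2\log(16/4)/\log(64/4)=1$.

The triangle inequality now follows from a classical argument for Jaccard dissimilarity.

**Corollary 1 (TV, Theorem 8).** *Let $\mathcal S$, $\mathcal T$, $\mathcal U$ and $\mathcal B$ consist of exact tiles. Whenever the three distances are defined,*

$$
d(\mathcal T,\mathcal U;\mathcal B)\le d(\mathcal T,\mathcal S;\mathcal B)+d(\mathcal S,\mathcal U;\mathcal B).
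$$

*Proof.* In Appendix A.2. ∎

## 5 Allowing Noisy Tiles

With noisy tiles the models need not be uniform, and counting no longer suffices. We can still do without Csiszár's theorem, by using the subadditivity of entropy. We first recover the factorisation, which remains important for computing the distance.

**Theorem 2 (TV, Theorem 2).** *Let $\mathcal A$ be a consistent tile set. Under $p^*_{\mathcal A}$ the entries are independent. Moreover, there are real weights $\lambda_T$ such that, for every entry $e$, the probability $z_e$ of $D(e)=1$ either lies in $\{0,1\}$ or satisfies*

$$
\log\frac{z_e}{1-z_e}=\sum_{T\in\mathcal A:\ e\in s(T)}\lambda_T .
$$

*Proof.* In Appendix A.2. ∎

Next, a version of Theorem 1 holds when $\mathcal T$ and $\mathcal U$ are exact only where they meet.

**Theorem 3.** *Let $\mathcal B$ consist of exact tiles, and define $X$ and $Y$ as in Theorem 1. Assume that every entry of $X\cap Y$ is covered by an exact tile of $\mathcal T$ and by an exact tile of $\mathcal U$. If $\mathit{KL}(\mathcal M\,\|\,\mathcal B)>0$, then*

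$$
d(\mathcal T,\mathcal U;\mathcal B)=1-\frac{|X\cap Y|\log 2}{\mathit{KL}(\mathcal M\,\|\,\mathcal B)}.
$$

*Proof.* In Appendix A.2. ∎

That is, the two results share one bit for each common entry, and $1-d$ is the fraction of their joint information that these bits make up. When $X\cap Y=\emptyset$ we get $d=1$, which is TV's Theorem 7.

*Example 3.* Exactness on one side of the overlap is not enough. In the dataset of Example 1, take $\mathcal B=\emptyset$. Let $\mathcal T$ consist of the tile $\{1\}\times\{1,2\}$, and $\mathcal S$ of the tile $\{1\}\times\{1\}$, both of frequency $1$. Let $\mathcal U$ be $\mathcal S$ together with $\{1\}\times\{2,3\}$, of frequency $1/2$.

Since $p^*_{\mathcal S}$ already satisfies $\mathcal U$, we have $p^*_{\mathcal U}=p^*_{\mathcal S}$. A distribution satisfies $\mathcal T\cup\mathcal U$ precisely when the first row is $(1,1,0)$ with certainty. Hence $d(\mathcal T,\mathcal U;\emptyset)=(2+1)/3=1$, whereas the formulas of Theorems 1 and 3 would both give $1/3$. As $d(\mathcal T,\mathcal S;\emptyset)=1/2$ and $d(\mathcal S,\mathcal U;\emptyset)=0$, a single noisy tile also breaks the triangle inequality.

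## 6 Related Work

The distance and Theorem 1 are due to Tatti and Vreeken (2011, 2012). Their model builds on that of De Bie (2011), who treats row and column sums with Lagrange multipliers. Wu et al. (2015) reuse the tile model, and also present the exact case by way of Csiszár's theorem and the factorisation. We know of no earlier proof of Theorem 1 that avoids this route.

Counting datasets is mentioned in the introduction of TV as a possible way to compare results. It is set aside there as hard beyond all-ones rectangles, and plays no part in the proofs. Our Lemma 1 describes the same distribution as their Theorems 2 and 3, and Equation (2) below corresponds to their Lemma 2. What we contribute is the direct derivation.

Its ingredients are classical. Measuring information by the logarithm of a count goes back to Hartley (1928), and the extremality of the uniform distribution is textbook material (Cover and Thomas, 2006). The divergence of nested uniform distributions is an instance of the familiar formula for the divergence caused by conditioning; see van Erven and Harremoës (2014, Example 1).

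We claim no new idea for Corollary 1 or Theorem 2. The triangle inequality for Jaccard dissimilarity goes back to Marczewski and Steinhaus (1958), and Kosub (2016) lists many proofs. Ours is in essence that of Gilbert (1972), adapted to TV's convention for a zero denominator. For Theorem 2 we use the gradient argument of Barvinok (2010) and Barvinok and Hartigan (2010), after freezing the entries whose value is certain.

## 7 Discussion

The table shows in what sense the proof of Theorem 1 has become simpler.

| Task | Proof in TV | Proof here |
|---|---|---|
| Maximise entropy | Csiszár's exponential form (their Theorem 1) | $H(p)\le\log\lvert C\rvert$ |
| Show that entries are independent | Compare null sets, split into potentials, flip entries (their Theorem 2) | Not needed |
| Find the model for exact tiles | Match null sets and choose weights (their Theorem 3) | An extreme average fixes the support |
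| Evaluate a divergence | Decompose over entries (their Lemma 2) | The ratio of the models is constant |

No work has moved into a citation, since Appendix A.1 cites nothing. One could shorten the original route by using the proof of Theorem 2 given here. That route would still need subadditivity of entropy and additivity of divergence, and the counting proof needs neither.

The proof also shows that the choice of divergence hardly matters for exact tiles. If $p/q$ equals a constant $c$ on the support of $p$, then the Rényi divergence $\frac1{\rho-1}\log\sum_D p(D)\,(p(D)/q(D))^{\rho-1}$ equals $\log c$ for every order $\rho>0$, $\rho\ne1$. Theorem 1 therefore holds unchanged with any of these in place of $\mathit{KL}$.

## 8 Conclusion

We proved that the distance of Tatti and Vreeken equals Jaccard dissimilarity for exact tiles, using only that such tiles restrict the support of the model. Noisy tiles away from the overlap affect only the denominator of the formula, while a single noisy tile on the overlap can break it.

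## A Proofs

### A.1 The Main Theorem

*Proof of Lemma 1.* Let $T\in\mathcal A$. As $\alpha_T$ is $0$ or $1$, the numbers $\mathit{fr}(T;D)-\alpha_T$ are all non-negative or all non-positive. Their average under $p$ is thus zero if and only if every $D$ in the support of $p$ equals $\alpha_T$ throughout $s(T)$. Hence $p$ satisfies $\mathcal A$ if and only if its support lies in $C=C(\mathcal A)$.

By consistency, $C$ contains some $D_0$. It then consists of the datasets that agree with $D_0$ on $s(\mathcal A)$, so $|C|=2^{nm-|s(\mathcal A)|}$.

For any $p$ with support in $C$, summing over that support and using $\log x\le x-1$ gives

$$
H(p)-\log|C|=\sum_D p(D)\log\frac1{|C|\,p(D)}\le\sum_D\Big(\frac1{|C|}-p(D)\Big)\le0. \tag{1}
$$

Since $\log x<x-1$ for $x\neq1$, we have $H(p)=\log|C|$ exactly when $p$ is uniform on $C$. ∎

*Proof of Theorem 1.* Let $\mathcal A\subseteq\mathcal M$, so that $C(\mathcal M)\subseteq C(\mathcal A)$. By Lemma 1, the ratio $p^*_{\mathcal M}/p^*_{\mathcal A}$ equals $|C(\mathcal A)|/|C(\mathcal M)|$ on the whole support of $p^*_{\mathcal M}$. Therefore

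$$
\mathit{KL}(\mathcal M\,\|\,\mathcal A)=\log\frac{|C(\mathcal A)|}{|C(\mathcal M)|}=|s(\mathcal M)\setminus s(\mathcal A)|\,\log2. \tag{2}
$$

For $\mathcal A=\mathcal U\cup\mathcal B$, $\mathcal T\cup\mathcal B$ and $\mathcal B$, the set $s(\mathcal M)\setminus s(\mathcal A)$ is $X\setminus Y$, $Y\setminus X$ and $X\cup Y$, respectively. If $X\cup Y=\emptyset$, the denominator of $d$ vanishes and $d=1$ by convention. Otherwise

$$
d(\mathcal T,\mathcal U;\mathcal B)=\frac{|X\setminus Y|+|Y\setminus X|}{|X\cup Y|}=1-\frac{|X\cap Y|}{|X\cup Y|}. \qquad ∎
$$

### A.2 The Remaining Statements

*Proof of Corollary 1.* Put $Z=s(\mathcal S)\setminus s(\mathcal B)$, $W=X\cup Y\cup Z$ and $I=X\cap Y\cap Z$. If $W=\emptyset$, all three distances are $1$. Otherwise, with $\triangle$ denoting symmetric difference,

$$
d(\mathcal T,\mathcal U;\mathcal B)\le1-\frac{|I|}{|W|}\le\frac{|X\triangle Z|+|Z\triangle Y|}{|W|}\le d(\mathcal T,\mathcal S;\mathcal B)+d(\mathcal S,\mathcal U;\mathcal B).
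$$

The middle step holds because an entry in neither symmetric difference lies in all of $X$, $Y$, $Z$ or in none. The outer steps follow from Theorem 1, since $I\subseteq X\cap Y$ and $W$ contains each pairwise union. They also hold when such a union is empty: in the first step $I$ is then empty, and in the last step the corresponding symmetric difference is. ∎

The last two proofs use *subadditivity* (Cover and Thomas, 2006, Theorem 2.6.6). If the entries are partitioned into blocks, and $p_1,\dots,p_k$ are the marginals of $p$ on these blocks, then $H(p)\le\sum_i H(p_i)$. Equality holds if and only if $p=p_1\times\dots\times p_k$.

*Proof of Theorem 2.* By linearity of expectation, $\mathit{fr}(T;p)$ is the average over $e\in s(T)$ of the probability that $D(e)=1$. So the product of the single-entry marginals of $p^*_{\mathcal A}$ also satisfies $\mathcal A$. By subadditivity and maximality, it equals $p^*_{\mathcal A}$.

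Let $F=\{e\mid 0<z_e<1\}$, and let $v_T\in\mathbb R^F$ be the indicator vector of $s(T)\cap F$. Take any $w\in\mathbb R^F$ orthogonal to every $v_T$. For small $|t|$, replacing $z_e$ by $z_e+tw_e$ on $F$ gives another product distribution that satisfies $\mathcal A$. Its entropy is $\sum_{e\in F}h(z_e+tw_e)$, where $h(x)=-x\log x-(1-x)\log(1-x)$. This is maximal at $t=0$, and differentiating gives

$$
\sum_{e\in F}w_e\log\frac{z_e}{1-z_e}=0 .
$$

As this holds for all such $w$, the vector $\big(\log\frac{z_e}{1-z_e}\big)_{e\in F}$ is a linear combination $\sum_T\lambda_Tv_T$. ∎

*Proof of Theorem 3.* Partition the entries into five blocks, some possibly empty:

$$
s(\mathcal B),\qquad X\cap Y,\qquad X\setminus Y,\qquad Y\setminus X,\qquad\text{the rest}.
$$

As in the proof of Lemma 1, an exact tile fixes the entries it covers. Hence $p$ satisfies $\mathcal B$ if and only if its marginal on the first block is a certain point mass $\delta$. Each of $\mathcal T$ and $\mathcal U$ forces the marginal on the second block to be a point mass. Since $\mathcal M$ is consistent, they force the same one, say $\varepsilon$.

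The tiles of $\mathcal T$ lie within the first three blocks. Once the first two blocks are fixed, these tiles are linear conditions on the third marginal alone. They define a non-empty compact convex set $P$ of distributions on that block. So $p$ satisfies $\mathcal T\cup\mathcal B$ if and only if its first two marginals are $\delta$ and $\varepsilon$ and its third lies in $P$. The same holds for $\mathcal U\cup\mathcal B$, with a set $Q$ on the fourth block.

Let $a$ and $b$ maximise entropy in $P$ and $Q$, and write $u$ for the uniform distribution on any block. By subadditivity we may maximise entropy block by block, and by (1) an unconstrained block is uniform. Thus

$$
\begin{aligned}
p^*_{\mathcal M}&=\delta\times\varepsilon\times a\times b\times u, &\qquad p^*_{\mathcal T\cup\mathcal B}&=\delta\times\varepsilon\times a\times u\times u,\\
p^*_{\mathcal B}&=\delta\times u\times u\times u\times u, & p^*_{\mathcal U\cup\mathcal B}&=\delta\times\varepsilon\times u\times b\times u .
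\end{aligned}
$$

The logarithm of a product is a sum, so the divergence between two products is the sum of the divergences between their factors. The numerator of $d$ is therefore $\mathit{KL}(a\,\|\,u)+\mathit{KL}(b\,\|\,u)$. The denominator $\mathit{KL}(\mathcal M\,\|\,\mathcal B)$ exceeds it by $\mathit{KL}(\varepsilon\,\|\,u)=|X\cap Y|\log2$, which gives the formula. ∎
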